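\documentclass[10pt,reqno]{amsart}

\usepackage{amssymb,amsfonts,amsmath,amsthm,mathrsfs}

\allowdisplaybreaks
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\eps{\varepsilon}
\def\BigC{\mathscr C}
\def\Haus{\mathscr H}
\def\spt{\operatorname{spt}}
\def\Ric{\operatorname{Ric}}
\def\step#1#2{\par\smallskip\noindent{\underline{\it Step~#1.}}\emph{ #2}\\}
\def\proofof#1{\begin{proof}[Proof of~#1]}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{main}{Theorem}
\renewcommand{\themain}{\Alph{main}}

\begin{document}

\title[Transport at the speed of light and the null energy condition]{Mass transport at the speed of light and the $C^0$ stability of the null energy condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the regime of the relativistic mass transport problem in which all the mass moves at the speed of light, and we derive two stability results. First, a smooth Lorentzian metric which is a locally uniform limit of smooth metrics satisfying the null energy condition satisfies this condition too; no bound on the derivatives is assumed. Second, in Penrose's incompleteness theorem for smooth spacetimes it is enough that, near a closed surface, the metric be sufficiently close in the uniform norm to a given smooth metric for which the surface is trapped.
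\end{abstract}

\maketitle

\section{Introduction}

This paper is about mass transport under a speed limit. Given two probability measures $\mu$ and $\nu$ on $\R^d$, let $\Pi(\mu,\nu)$ be the set of the \emph{transport plans}, that is, of the measures on $\R^d\times\R^d$ with marginals $\mu$ and $\nu$. In the relativistic transport problem, proposed by Brenier~\cite{Br} and studied in~\cite{McCaPu,bp,bpp,lpz}, one fixes a time $t>0$ and minimizes over $\Pi(\mu,\nu)$ the integral of the cost
\[
c_t(x,y)=\left\{\begin{array}{ll}
1-\sqrt{1-|y-x|^2/t^2} &|y-x|\leq t\,,\\
+\infty&|y-x|>t\,.
\end{array}\right.
\]
If $\mu\neq\nu$ have compact support, there is a \emph{critical time} $T>0$ such that the minimum is finite exactly for $t\geq T$. The following result is due to Louet, Pratelli and Zeisler~\cite{lpz}, who proved it for a wide class of costs, extending the work of Bertrand, Pratelli and Puel~\cite{bpp}.

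\begin{theorem}\label{thlpz}
Assume in addition that $\mu$ is absolutely continuous. Then the minimal cost is continuous on $[T,+\infty)$, and for $t>T$ the optimal plan gives no mass to the set $\{|y-x|=t\}$.
\end{theorem}

Thus the speed of light is not used as long as there is some time to spare; a similar fact holds in curved spacetimes~\cite{KS}. We are interested in the opposite situation, where there is no time to spare and all the mass has to travel along light rays. We will see that this situation can always be produced by choosing the departure and arrival time of each particle, and that it detects the curvature of spacetime in a very robust way.\par

Recall that a Lorentzian metric $g$ satisfies the \emph{null energy condition} if
\begin{equation}\label{nec}
\Ric_g(v,v)\geq 0\qquad\hbox{whenever}\qquad g(v,v)=0\,.
\end{equation}
This is the weakest of the classical pointwise energy conditions of general relativity, and it is the curvature assumption in the theorem of Penrose~\cite{Pe}. To state that theorem, we call \emph{closed trapped surface} a compact spacelike submanifold of codimension two, without boundary, whose area element has negative derivative in every future null normal direction.

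\begin{theorem}\label{thpen}
A globally hyperbolic spacetime with a non-compact Cauchy hypersurface, which satisfies~(\ref{nec}) and contains a closed trapped surface, is future null geodesically incomplete.
\end{theorem}

Condition~(\ref{nec}) involves two derivatives of the metric, and being trapped involves one. Let us discuss what is known when no derivative is under control. Lower bounds for the Ricci curvature in \emph{timelike} directions have been characterized through optimal transport by McCann~\cite{Mc1} and by Mondino and Suhr~\cite{MS}. Stability results for these bounds are due to Cavalletti and Mondino~\cite{CM} and, for locally uniform convergence of the metrics, to Mondino, Ryborz and S\"amann~\cite{MRS}. They do not apply to~(\ref{nec}), which gives no uniform timelike bound. In fact, McCann~\cite{Mc2} reformulated~(\ref{nec}) by means of variable timelike bounds, and showed that this formulation is unstable under measured convergence.\par

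Ketterer~\cite{Ke} and Cavalletti, Manini and Mondino~\cite{CMM1} characterized~(\ref{nec}) by transport inside a given null hypersurface. The latter authors also proved a stability theorem, and a version of Theorem~\ref{thpen} for continuous metrics~\cite{CMM2}. In their theory the affine parametrization of the light rays is part of the data, and the stability theorem requires these data to converge. Affine parameters depend on the first derivatives of the metric, so this is not provided by uniform convergence. Our first result says that uniform convergence is nevertheless enough. Here and in the sequel, all metrics are of class $C^\infty$, and manifolds have dimension $d+1\geq 3$.

\begin{main}\label{closed}
Let $g_k$ and $g$ be smooth Lorentzian metrics on a manifold, and assume that $g_k\to g$ locally uniformly. If every $g_k$ satisfies the null energy condition, then so does $g$.
\end{main}

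The statement is local, and it needs no causality assumption. It is an analogue of Gromov's theorem on uniform limits of metrics with nonnegative scalar curvature~\cite{Gr,Ba}. It also contains the corresponding statement for timelike bounds, since the product of $g$ with a Riemannian surface of constant curvature $K$ satisfies~(\ref{nec}) if and only if $\Ric_g(v,v)\geq Kg(v,v)$ for all causal vectors $v$. The sign is essential: vacuum metrics can converge uniformly to a smooth metric with $\Ric(v,v)>0$ for some null vectors, as shown by Burnett~\cite{Bu}. In physical terms, small-scale oscillations of a spacetime obeying~(\ref{nec}) cannot imitate matter which violates it. Green and Wald~\cite{GW} reached a conclusion of this kind for the weak energy condition, assuming among other things that the first derivatives stay bounded.\par

Our second result deals with the other local assumption of Theorem~\ref{thpen}. Norms are taken with respect to a fixed auxiliary Riemannian metric.

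\begin{main}\label{penrose}
Let $S$ be a closed trapped surface in a smooth spacetime $(U,g)$, and let $W$ be a compact neighborhood of $S$. There exists $\eps>0$ with the following property. Let $(M,g')$ be a smooth globally hyperbolic spacetime with a non-compact Cauchy hypersurface, which satisfies the null energy condition and contains the manifold $U$ as an open subset. If $|g'-g|<\eps$ on $W$, and the time orientations agree there, then $(M,g')$ is future null geodesically incomplete.
\end{main}

Notice that $S$ need not be trapped for $g'$, since the assumptions give no bound on its mean curvature.\par

Let us now describe the transport problem behind these results. Let $\eta=-dt^2+|dx|^2$ be the Minkowski metric on $\R\times\R^d$. We call \emph{admissible} a smooth metric $g$ on $\R\times\R^d$ such that $|g-\eta|\leq 1/10$ everywhere, in the operator norm. We write $p\leq q$ if the event $q$ lies in the causal future of $p$; for $g=\eta$, the relation $(0,x)\leq(t,y)$ means that $c_t(x,y)$ is finite.

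\begin{definition}\label{deflight}
Let $g$ be admissible. A \emph{front} is a function $f:\R^d\to\R$ whose graph $\{(f(x),x)\}$ is achronal, that is, no two of its points are joined by a timelike curve. A \emph{lightlike transport} from $\mu$ to $\nu$ is a pair $(f,\gamma)$, where $f$ is a front, $\gamma\in\Pi(\mu,\nu)$, and
\[
(f(x),x)\leq (f(y),y)\qquad\hbox{for every } (x,y)\in\spt\gamma\,.
\]
Its \emph{beam} is the union of all the causal curves from $(f(x),x)$ to $(f(y),y)$, with $(x,y)\in\spt\gamma$.
\end{definition}

The function $f$ is a timetable which is critical for every particle: all the curves of the beam are null geodesics, and a particle leaving later would reach no destination in time. For $g=\eta$, the plan $\gamma$ solves Monge's problem with cost $|y-x|$, and $f$ is a Kantorovich potential. When $g$ depends on time, no cost is being minimized. We denote by $|\cdot|$ also the Lebesgue measure.

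\begin{main}\label{beam}
Let $g$ be an admissible metric.
\begin{itemize}
\item[(i)] Let $\mu,\,\nu$ be probability measures with compact support in $\R^d$, let $\bar x\in\spt\mu$ and $\bar t\in\R$. Then there is a lightlike transport $(f,\gamma)$ from $\mu$ to $\nu$ with $f(\bar x)=\bar t$.
\item[(ii)] Let $(f,\gamma)$ be a lightlike transport between the uniform probabilities on two compact sets $X,\,Y\subseteq\R^d$ of positive measure. Let $I_-,\,I,\,I_+$ be disjoint compact intervals of positive length, in increasing order, with $f(X)\subseteq I_-$ and $f(Y)\subseteq I_+$. Assume that~(\ref{nec}) and the bound $|g-\eta|\leq\eps$ hold at all points of the beam, and let $Z\subseteq\R^d$ be the set of the positions visited by the beam during $I$. Then, for a constant $C$ depending only on $d$,
\begin{equation}\label{volume}
\frac{|Z|}{|I|}\geq (1-C\eps)\,\min\bigg\{\frac{|X|}{|I_-|},\,\frac{|Y|}{|I_+|}\bigg\}\,.
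\end{equation}
\end{itemize}
\end{main}

Two features make this useful. Inequality~(\ref{volume}) contains neither derivatives of $g$ nor affine parameters. Moreover, in contrast with~\cite{Ke,CMM1}, the achronal hypersurface is an unknown, so the same two measures can be used for all the metrics of a sequence.\par

Several ingredients are borrowed. Part~(i) is a causal version of the existence of stable matchings with imperfectly transferable utility~\cite{DG,NS}, or of weak solutions to generated Jacobian equations~\cite{Tr}; we give a short proof by the monotone method of Caffarelli and Oliker~\cite{CO}. Part~(ii) is related to the bounds on the transport density in Monge's problem~\cite{DP,FM}, and we handle non-smooth fronts by a $C^{1,1}$ extension, as in the area theorem of~\cite{CDGH}. Testing the Ricci curvature on the midpoints of two small sets is a known device for the Brunn--Minkowski inequality, see~\cite{MPR}.\par

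Section~\ref{secprel} contains the notation and some preliminary lemmas. Theorem~\ref{beam} is proved in Section~\ref{secbeam}, and Theorem~\ref{closed} is deduced from it in Section~\ref{secclosed}. In Section~\ref{secpen} we prove Theorem~\ref{penrose} by a similar count of volumes, in which the mass is sent to a single distant event.

\section{Notation and preliminary results\label{secprel}}

We set $m=d-1$, and we write the points of $\R^d$ as $x=(z,\xi)\in\R\times\R^m$. A \emph{spacetime} is a connected, time-oriented Lorentzian manifold. Causal curves are locally Lipschitz and future directed. We write $p\ll q$ if there is a timelike curve from $p$ to $q$, and we denote by $J^\pm$ and $I^\pm$ the causal and the chronological future and past. We will use the following classical facts, see~\cite[Chapters~10 and~14]{ON} and~\cite{Mi}.
\begin{itemize}
\item[(C1)] The relation $\ll$ is open. If $p\leq q\ll r$ or $p\ll q\leq r$, then $p\ll r$.
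\item[(C2)] A causal curve from $p$ to $q\notin I^+(p)$ is, up to parametrization, a null geodesic; in particular, it has no corners. None of its interior points is conjugate to $q$. If $p$ lies on a spacelike submanifold $S$ and $q\notin I^+(S)$, the curve is orthogonal to $S$.
\item[(C3)] In a globally hyperbolic spacetime the relation $\leq$ is closed, and no future inextendible causal curve stays in a compact set. If $S\neq\emptyset$ is compact, then $\partial J^\pm(S)=J^\pm(S)\setminus I^\pm(S)$ is an achronal topological hypersurface. It is not compact if the Cauchy hypersurfaces are not compact.
\end{itemize}

Let $g$ be admissible, with $\partial_t$ future directed. The set of the allowed velocities at an event $p$,
\[
\BigC(p)=\big\{v\in\R^d:\, g_p\big((1,v),(1,v)\big)\leq 0\big\}\,,
\]
is an ellipsoid contained in $\{|v|\leq 2\}$, and its interior contains $\{|v|\leq 1/2\}$. Hence the slices $\{t\}\times\R^d$ are spacelike Cauchy hypersurfaces. A \emph{light ray} is a curve $\sigma$ in $\R^d$ such that $t\mapsto(t,\sigma(t))$ is a reparametrized null geodesic. Light rays solve a smooth second order differential equation and have bounded speed, so they exist for all times and depend smoothly on their position and velocity at any given time. We say that $\sigma$ \emph{lies on $f$} during an interval if $f(\sigma(t))=t$ there. The same terminology will be used in coordinate patches where $|g-\eta|\leq 1/10$.\par

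The \emph{arrival time} is defined as
\[
\tau(s,x,y)=\min\big\{t:\,(s,x)\leq(t,y)\big\}\,.
\]
It is non-decreasing in $s$, and $s\leq\tau(s,x,y)\leq s+2|y-x|$. By~(C1), the relations $(s,x)\leq(t,y)$ and $(s,x)\ll(t,y)$ are equivalent to $t\geq\tau(s,x,y)$ and $t>\tau(s,x,y)$ respectively. The first is closed and the second is open, so $\tau$ is continuous. A function $f$ is a front if and only if
\begin{equation}\label{front}
f(y)\leq\tau(f(x),x,y)\qquad\hbox{for all } x,\,y\in\R^d\,.
\end{equation}
Thus fronts are $2$-Lipschitz. The functions $\tau(s,x,\cdot)$ are fronts, and so are finite minima and locally uniform limits of fronts. By~(C1) and~(C2), a causal curve between two points of the graph of a front $f$ is a light ray lying on $f$.\par

The next lemma is all that we need about the behaviour of causality under uniform convergence.

\begin{lemma}\label{limit}
Let $(U,g)$ be a spacetime, and let $g_k\to g$ locally uniformly, with compatible time orientations. If $p\ll q$ for $g$, and $p_k\to p$, $q_k\to q$, then $p_k\ll q_k$ for $g_k$ when $k$ is large. In particular, limits of $g_k$-achronal sets are $g$-achronal. Moreover, in a coordinate patch where $|g_k-\eta|\leq 1/10$, a uniform limit of $g_k$-causal curves $t\mapsto(t,\sigma_k(t))$ is $g$-causal.
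\end{lemma}
\begin{proof}
A smooth $g$-timelike curve from $p$ to $q$ can be perturbed, by an infinitesimal amount in $C^1$, so as to join $p_k$ to $q_k$. The new curve is $g_k$-timelike for large $k$. For the last claim, observe that the ellipsoids of $g_k$ converge locally uniformly to those of $g$, which are convex and depend continuously on the event. Hence the difference quotients of the limit curve $\sigma$ on $[t,t+s]$ have distance $o(1)$ from $\BigC(t,\sigma(t))$ as $s\to 0$.
\end{proof}

By a \emph{null congruence} we mean a smooth $m$-parameter family of null geodesics which either issue orthogonally from a spacelike submanifold of dimension $m$, or all pass through one event. The derivatives $J_1,\dots,J_m$ with respect to the parameters are orthogonal to the geodesics. Therefore the \emph{area element}
\[
A=\sqrt{\det g(J_i,J_j)}
\]
does not depend on how the single geodesics are parametrized. For the geodesics through an event $q$, parametrized by their directions, $A$ vanishes only at $q$ and at its conjugate points.

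\begin{lemma}\label{area}
Consider a null congruence.
\begin{itemize}
\item[(a)] On any segment of one of its geodesics where $A>0$ and~(\ref{nec}) holds, $A^{1/m}$ is a concave function of the affine parameter.
\item[(b)] Write the congruence in coordinates as $(t,\Phi(t,\omega))$, with $\omega\in\R^m$. At a point where $|g-\eta|\leq\eps\leq 1/10$, we have $A>0$ if and only if $D_\omega\Phi$ is injective, and for some $C=C(d)$
\[
(1+C\eps)^{-1}A\leq|\det D\Phi|\leq(1+C\eps)A\,.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Along an affinely parametrized geodesic $c$, the Raychaudhuri equation gives $(A^{1/m})''\leq-\frac 1m\Ric(\dot c,\dot c)A^{1/m}$, whence~(a). For~(b), we can take $J_i=(0,\partial_{\omega_i}\Phi)$. On the slices $g$ is $\eps$-close to the Euclidean metric, so $A$ is the Euclidean $m$-dimensional Jacobian of $D_\omega\Phi$ up to a factor $1+O(\eps)$. Let $v=\partial_t\Phi$. Since $(1,v)$ is null and orthogonal to the $J_i$, we have $\big||v|^2-1\big|\leq 3\eps$, and $|v\cdot w|\leq 2\eps|w|$ for every $w$ in the image of $D_\omega\Phi$. So the distance of $v$ from this image is $1+O(\eps)$, and it is at least $1/2$.
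\end{proof}

We now recall the Fermi coordinates along a null geodesic, and the linearized equation of the light rays.

\begin{lemma}\label{fermi}
Let $c$ be an affinely parametrized null geodesic. Near $c(0)$ there are coordinates $(t,z,\xi)$ in which $c(t)=(t,t,0)$, and $g=\eta$ along $c$, with the following property. If $(\zeta(t),\xi(t))$ is the first variation of a smooth family of light rays at the \emph{axis} $\sigma_0(t)=(t,0)$, then $\zeta$ is constant. If $\zeta=0$, then
\begin{equation}\label{jacobi}
\ddot\xi+R(t)\,\xi=0\,,
\end{equation}
where $R$ is a smooth $m\times m$ matrix, independent of the family, with trace $\Ric(\dot c,\dot c)$.
\end{lemma}
\begin{proof}
Take a parallel orthonormal frame $e_t,e_z,e_1,\dots,e_m$ along $c$, with $e_t$ timelike and $\dot c=e_t+e_z$, and use the map
\[
(t,z,\xi)\mapsto\exp_{c(t)}\Big((z-t)e_z+\sum\nolimits_i\xi_ie_i\Big)\,.
\]
Along $c$, the coordinate fields coincide with the frame. The field $(0,\zeta,\xi)$ differs by a multiple of $\dot c$ from a Jacobi field $J$, and $g(\dot J,\dot c)=0$ because all the geodesics of the family are null. So $\zeta=g(J,\dot c)$ is constant. If it vanishes, the Jacobi equation gives~(\ref{jacobi}), where $R$ is the matrix of the curvature operator $e\mapsto{\rm Rm}(e,\dot c)\dot c$ on $\dot c^\perp/\R\dot c$. Its trace is $\Ric(\dot c,\dot c)$.
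\end{proof}

Finally, we show that a front is regular at the interior points of its rays. The constants in this lemma depend on the derivatives of $g$, but they will not enter in~(\ref{volume}).

\begin{lemma}\label{regular}
Let $f$ be a front for an admissible metric, let $r<s<r'$, and let $\mathcal R$ be a compact family of light rays lying on $f$ during $[r,r']$. Then $\dot\sigma(s)$ is a Lipschitz function of $\sigma(s)$, for $\sigma\in\mathcal R$. Moreover, there is $F\in C^{1,1}(\R^d)$ such that, for every $\sigma\in\mathcal R$, one has $F(\sigma(s))=s$, and $(1,\dot\sigma(s))$ is $g$-orthogonal to the graph of $F$ at $(s,\sigma(s))$. In particular, $\nabla F(\sigma(s))\cdot\dot\sigma(s)=1$.
\end{lemma}
\begin{proof}
Fix a small $\rho>0$, let $\sigma\in\mathcal R$, and call $x=\sigma(s)$. Near $(s,x)$, the future light cone of $(s-\rho,\sigma(s-\rho))$ and the past light cone of $(s+\rho,\sigma(s+\rho))$ are smooth null hypersurfaces. They are transversal to $\partial_t$, hence they are the graphs of two functions $\varphi^+$ and $\varphi^-$. By compactness, these are defined on a ball of fixed radius around $x$ and have uniformly bounded $C^2$ norms. Both graphs have tangent space $(1,\dot\sigma(s))^\perp$ at $(s,x)$, so $\varphi^\pm$ have the same gradient $b_\sigma$ at $x$. The vertices of the cones lie on the graph of $f$, hence achronality gives $\varphi^-\leq f\leq\varphi^+$. Since $f$ is Lipschitz, we obtain
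\begin{equation}\label{taylor}
|f(y)-s-b_\sigma\cdot(y-x)|\leq C|y-x|^2\qquad\hbox{for all }y\in\R^d\,.
\end{equation}
In particular $b_\sigma=\nabla f(x)$. Let $\sigma'\in\mathcal R$ and $x'=\sigma'(s)$, and let $|e|=|x-x'|$. We apply~(\ref{taylor}) to $\sigma$ at $x'$ and $x'+e$, and to $\sigma'$ at $x'+e$. This gives $|(b_\sigma-b_{\sigma'})\cdot e|\leq 6C|e|^2$, that is, $|b_\sigma-b_{\sigma'}|\leq 6C|x-x'|$. The first claim follows, because $(1,\dot\sigma(s))$ is proportional to the vector dual to $dt-b_\sigma\cdot dx$. By the last estimate and~(\ref{taylor}), Whitney's extension theorem~\cite[Chapter~VI, Theorem~4]{St} provides $F\in C^{1,1}$ with $F=s$ and $\nabla F=b_\sigma$ at the points $\sigma(s)$. The last identity holds because $(1,\dot\sigma(s))$ is orthogonal to itself, hence tangent to the graph of $F$.
\end{proof}

\section{Lightlike transports and the volume of their beams\label{secbeam}}

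In this section we prove the two parts of Theorem~\ref{beam}.

\proofof{Theorem~\ref{beam}, part~(i)}
We first treat finitely many sources, and then we pass to the limit.

\step{I}{The case of a finitely supported $\mu$.}
Let $\mu=\sum_{i=1}^N\mu_i\delta_{x_i}$, with distinct points $x_i$, positive masses $\mu_i$, and $x_1=\bar x$. For $\delta>0$ and for a vector $s\in\R^N$ of departure times, define
\begin{align*}
w_i(s,y)=\frac{e^{-\tau(s_i,x_i,y)/\delta}}{\sum_j e^{-\tau(s_j,x_j,y)/\delta}}\,, && M_i(s)=\int w_i(s,y)\,d\nu(y)\,.
\end{align*}
The functions $M_i$ are continuous, their sum is $1$, and lowering $s_i$ does not increase $M_j$ for $j\neq i$. If $L$ is twice the diameter of $\spt\mu\cup\spt\nu$, then
\begin{equation}\label{massbound}
M_i(s)\leq e^{(s_j-s_i+L)/\delta}\qquad\hbox{for all } i,\,j\,.
\end{equation}
Consider the closed set of the vectors $s$ with $s_1=\bar t$ and $M_i(s)\leq\mu_i$ for every $i\geq 2$. By~(\ref{massbound}) it is not empty. On this set $M_1\geq\mu_1$, so by~(\ref{massbound}) again all the $s_j$ are bounded from below. Hence $\sum_j s_j$ has a minimizer $s^\delta$ in the set. If $M_i(s^\delta)<\mu_i$ for some $i\geq 2$, we could slightly lower $s^\delta_i$ without leaving the set. Therefore $M_i(s^\delta)=\mu_i$ for every $i$, which means that
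\[
\gamma^\delta=\sum\nolimits_i\delta_{x_i}\otimes\big(w_i(s^\delta,\cdot)\,\nu\big)\in\Pi(\mu,\nu)\,.
\]
By~(\ref{massbound}), $s^\delta$ stays bounded as $\delta\to 0$. Along a sequence we have then $s^\delta\to s$ and $\gamma^\delta\rightharpoonup\gamma\in\Pi(\mu,\nu)$. Define the front $f=\min_i\tau(s_i,x_i,\cdot)$. If $\tau(s_i,x_i,y)>f(y)$, then $w_i(s^\delta,\cdot)\to 0$ uniformly near $y$, so $(x_i,y)\notin\spt\gamma$. In other words,
\[
(s_i,x_i)\leq(f(y),y)\qquad\hbox{for every }(x_i,y)\in\spt\gamma\,.
\]
Such a point $y$ exists for every $i$. We have $f(x_i)\leq s_i$, and the strict inequality would give $(f(x_i),x_i)\ll(f(y),y)$, which is impossible. So $f(x_i)=s_i$, and $(f,\gamma)$ is as required.

\step{II}{The general case.}
Approximate $\mu$ weakly by probabilities supported on finite subsets of $\spt\mu$, each with an atom at $\bar x$, and let $(f_n,\gamma_n)$ be given by Step~I. The fronts $f_n$ are $2$-Lipschitz and $f_n(\bar x)=\bar t$. Up to a subsequence, they converge locally uniformly to a front $f$, and $\gamma_n\rightharpoonup\gamma\in\Pi(\mu,\nu)$. Every point of $\spt\gamma$ is a limit of points of $\spt\gamma_n$, and the relation $\leq$ is closed. Hence $(f,\gamma)$ is a lightlike transport.
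\end{proof}

\proofof{Theorem~\ref{beam}, part~(ii)}
We can assume that $\eps\leq 1/10$. Of the concavity in Lemma~\ref{area} we will keep only a consequence which does not depend on the parametrization: along a ray, the area element at an intermediate time cannot be smaller than both an earlier and a later value.

\step{I}{Parametrization of the beam.}
Let $\mathcal T$ be the set of the triples $(x,y,\sigma)$, where $(x,y)\in\spt\gamma$ and $\sigma$ is a light ray with $\sigma(f(x))=x$ and $\sigma(f(y))=y$. This set is compact, and every pair of $\spt\gamma$ occurs in it. The ray of a triple lies on $f$ during $[f(x),f(y)]$, hence during $[\max I_-,\min I_+]$.\par

Fix $s\in I$, and let $E$ be the compact set of the positions of these rays at time $s$. By Lemma~\ref{regular}, each $\omega\in E$ determines its ray, and $E$ is contained in the $C^{1,1}$ hypersurface $\Sigma=\{F=s,\,\nabla F\neq 0\}$. At each $\omega\in\Sigma$ there are two null vectors $(1,v)$ orthogonal to $\{s\}\times\Sigma$, given by the maximum and the minimum point of $v\mapsto v\cdot\nabla F(\omega)$ on $\BigC(s,\omega)$. We choose the first one, which is a smooth function of $\omega$ and of the oriented unit normal to $\Sigma$. Let $\Phi(\cdot,\omega)$ be the light ray which passes through $\omega$ at time $s$ with this velocity. The map $\Phi:\R\times\Sigma\to\R^d$ is locally Lipschitz. For $\omega\in E$ it gives the ray determined by $\omega$, because for that ray $v\cdot\nabla F=1>0$. Thus $Z=\Phi(I\times E)$.\par

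Moreover, $\Phi$ is injective on $I\times E$. Indeed, the point $\Phi(t,\omega)$ determines $t$, which is the value of $f$ there, and then it determines the ray by Lemma~\ref{regular} at time $t$.\par

For $\omega\in E$, let $t_-(\omega)$ be the minimum of $f(x)$, and $t_+(\omega)$ the maximum of $f(y)$, among the triples with $\sigma(s)=\omega$. These functions are respectively lower and upper semicontinuous. During $[t_-(\omega),t_+(\omega)]$, the ray $\Phi(\cdot,\omega)$ belongs to the beam and lies on $f$.

\step{II}{The area element along almost every ray.}
Locally, $\Sigma$ is the graph of a $C^{1,1}$ function, whose gradient is almost everywhere differentiable with symmetric differential. Let $\omega$ correspond to such a point. Then $\Phi$ is differentiable at $(t,\omega)$ for every $t$, and it has the same differential as the null congruence orthogonal to the osculating paraboloid of $\Sigma$ at $\omega$. So the area element $A(t,\omega)$, computed with a Euclidean orthonormal basis of $T_\omega\Sigma$, satisfies the conclusions of Lemma~\ref{area}.\par

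We claim that, for $\Haus^m$-a.e. $\omega\in E$, it is positive on the whole interval $(t_-(\omega),t_+(\omega))$. For rational numbers $r<s<r'$, consider the compact set $E_{r,r'}=\{\omega\in E:\,t_-(\omega)\leq r,\ t_+(\omega)\geq r'\}$. For every $t\in(r,r')$, Lemma~\ref{regular} at time $t$ and the smooth dependence of the rays on their initial data give a constant $C_t$ such that
\[
|\omega-\omega'|\leq C_t\,|\Phi(t,\omega)-\Phi(t,\omega')|\qquad\hbox{for all }\omega,\,\omega'\in E_{r,r'}\,.
\]
If $\omega$ is as above and is a density point of $E_{r,r'}$ in $\Sigma$, it follows that $D_\omega\Phi(t,\omega)$ is injective for every $t\in(r,r')$. Almost every $\omega\in E$ is a density point of all the sets $E_{r,r'}$ which contain it, and the claim is proved. By Lemma~\ref{area}~(a) and by continuity, for a.e. $\omega\in E$ we get
\begin{equation}\label{quasi}
A(t,\omega)\geq\min\big\{A(t',\omega),\,A(t'',\omega)\big\}\qquad\hbox{whenever}\qquad t_-(\omega)\leq t'\leq t\leq t''\leq t_+(\omega)\,.
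\end{equation}

\step{III}{The count of the volumes.}
Set $\alpha(\omega)=\min_{t\in I}A(t,\omega)$ and $I_\pm(\omega)=I_\pm\cap[t_-(\omega),t_+(\omega)]$. By~(\ref{quasi}), we can split $E$ into two disjoint measurable sets $E_-$ and $E_+$ in such a way that
\[
A(t,\omega)\leq\alpha(\omega)\qquad\hbox{for a.e. $\omega\in E_\pm$ and every $t\in I_\pm(\omega)$}\,.
\]
Define $V_\pm=\{\Phi(t,\omega):\,\omega\in E_\pm,\ t\in I_\pm(\omega)\}$. The area formula and Lemma~\ref{area}~(b) give
\[
|V_\pm|\leq(1+C\eps)\,|I_\pm|\int_{E_\pm}\alpha\,d\Haus^m\,.
\]
For every $(x,y,\sigma)\in\mathcal T$ we have $x\in V_-$ if $\sigma(s)\in E_-$, and $y\in V_+$ otherwise. Since the marginals of $\gamma$ are uniform on $X$ and $Y$, we deduce
\[
1\leq\frac{|V_-|}{|X|}+\frac{|V_+|}{|Y|}\leq(1+C\eps)\max\bigg\{\frac{|I_-|}{|X|},\,\frac{|I_+|}{|Y|}\bigg\}\int_E\alpha\,d\Haus^m\,.
\]
On the other hand, since $\Phi$ is injective on $I\times E$,
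\[
|Z|=\int_E\int_I|\det D\Phi|\,dt\,d\Haus^m\geq(1+C\eps)^{-1}\,|I|\int_E\alpha\,d\Haus^m\,.
\]
The last two estimates imply~(\ref{volume}).
\end{proof}

\section{Uniform limits preserve the null energy condition\label{secclosed}}

We now prove Theorem~\ref{closed}. If~(\ref{nec}) fails for $g$, we will find two small cylinders such that the beam between them is forced through a narrower cylinder. This remains true for the metrics $g_k$, and it contradicts~(\ref{volume}).

\proofof{Theorem~\ref{closed}}
Assume that $\Ric_g(v,v)<0$ for some null vector $v$, and take the coordinates of Lemma~\ref{fermi} along the geodesic with initial velocity $v$. Let $0\leq\chi\leq 1$ be a cut-off function, equal to $1$ near the origin and supported where $|g-\eta|\leq 1/20$. We replace $g$ by $\chi g+(1-\chi)\eta$, and we do the same with $g_k$. For large $k$ all the metrics are now admissible, $g_k\to g$ uniformly, and $g_k$ satisfies~(\ref{nec}) in a fixed neighborhood $\mathcal O$ of the origin where $\chi=1$. We can take $\mathcal O$ geodesically convex for $g$. The symbol $\tau$ will refer to $g$.

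\step{I}{Choice of the cross sections.}
For small $a>0$, a solution of~(\ref{jacobi}) is determined by its values $\xi_\pm=\xi(\pm a)$, so that $\xi(0)=P_-\xi_-+P_+\xi_+$ for two matrices $P_\pm$. We have
\[
\xi(0)=\frac{\xi_-+\xi_+}2+\frac 12\int_{-a}^a(a-|t|)\,R(t)\,\xi(t)\,dt\,,
\]
and $\xi$ differs from the affine interpolation of $\xi_\pm$ by $O(a^2)(|\xi_-|+|\xi_+|)$. Hence $2P_\pm={\rm Id}+\frac{a^2}2R(0)+O(a^3)$, and
\[
\det(2P_\pm)=1+\frac{a^2}2\,\Ric_g(v,v)+O(a^3)\,.
\]
We fix $a$ so small that both determinants belong to $(0,1)$, and that $\{|t|\leq 2a,\,|x|\leq 10a\}\subseteq\mathcal O$. Let $B$ be the closed unit ball of $\R^m$, and set $K_\pm=(2P_\pm)^{-1}B$. Then
\begin{align}\label{neck}
P_-K_-+P_+K_+=B\,, && |K_\pm|>|B|\,.
\end{align}
For $0<\lambda\ll a$ we define
\begin{align*}
X=[-a-\lambda,-a+\lambda]\times\lambda K_-\,, && Y=[a-\lambda,a+\lambda]\times\lambda K_+\,.
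\end{align*}
From now on, the constants may depend on $g$ and $a$, but not on $\lambda$ or $k$.

\step{II}{The light rays of $g$ between $X$ and $Y$.}
Let $(s,x,y)$ be close to $(-a,\sigma_0(-a),\sigma_0(a))$. By the bound on the speed, the causal curves issuing from $(s,x)$ stay in $\mathcal O$ up to time $2a$. In a convex set, causal relations are read from the connecting geodesic, and $\partial_t$ is transversal to the light cones. So, by the Implicit Function Theorem, $\tau$ is smooth near this point, and there is a unique light ray $\sigma_{s,x,y}$ from $(s,x)$ to $(\tau(s,x,y),y)$, which depends smoothly on the data.\par

Write $x=(z_x,\xi_x)$ and $y=(z_y,\xi_y)$. We differentiate the identities $\sigma(s)=x$ and $\sigma(\tau)=y$ at the axis. By Lemma~\ref{fermi}, the variation $(\zeta,\xi)$ of the ray satisfies
\begin{align*}
\delta s+\zeta=\delta z_x\,, && \delta\tau+\zeta=\delta z_y\,, && \xi(-a)=\delta\xi_x\,, && \xi(a)=\delta\xi_y\,.
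\end{align*}
Consequently, for $x\in X$, $y\in Y$ and $s=-a+O(\lambda)$,
\begin{equation}\label{exptau}
\tau(s,x,y)=s+z_y-z_x+O(\lambda^2)\,.
\end{equation}
If moreover $s=z_x+O(\lambda^2)$, then for $|t|\leq 2a$
\begin{equation}\label{expray}
\sigma_{s,x,y}(t)=\big(t,\lambda\,\xi(t)\big)+O(\lambda^2)\,,
\end{equation}
where $\xi$ solves~(\ref{jacobi}) with $\xi(-a)=\xi_x/\lambda\in K_-$ and $\xi(a)=\xi_y/\lambda\in K_+$. In particular, $\xi(0)\in B$ by~(\ref{neck}).

\step{III}{The lightlike transports of $g_k$, and their limit.}
Fix $\lambda$. By part~(i) of Theorem~\ref{beam}, there is a lightlike transport $(f_k,\gamma_k)$ for $g_k$ between the uniform probabilities on $X$ and $Y$, with $f_k(-a,0)=-a$. Up to a subsequence, $f_k$ converges locally uniformly to a function $f$, which is a front for $g$ by Lemma~\ref{limit}. Call a pair $(x,y)\in X\times Y$ \emph{tight} if $f(y)=\tau(f(x),x,y)$.\par

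Take any sequence of curves of the beams of $(f_k,\gamma_k)$, with $k\to\infty$. By Lemma~\ref{limit}, a subsequence converges uniformly to a $g$-causal curve from $(f(x),x)$ to $(f(y),y)$, for some $x\in X$ and $y\in Y$. By~(\ref{front}) this pair is tight, and the limit curve is $\sigma_{f(x),x,y}$. The projections of $\spt\gamma_k$ are the whole $X$ and $Y$, so every point of $X\cup Y$ belongs to a tight pair.\par

Set $w(x)=f(x)-z_x$. Since $f$ is $2$-Lipschitz, $f=-a+O(\lambda)$ on $X$. Then~(\ref{front}) and~(\ref{exptau}) give $w(y)\leq w(x)+C\lambda^2$ for all $(x,y)\in X\times Y$, while $|w(y)-w(x)|\leq C\lambda^2$ for the tight pairs. Given $x,\,x'\in X$, we choose $y$ such that $(x,y)$ is tight, and we find
\[
w(x)\leq w(y)+C\lambda^2\leq w(x')+2C\lambda^2\,.
\]
As $w(-a,0)=0$, we obtain $w=O(\lambda^2)$ on $X$, and then also on $Y$. In particular, all the limit curves satisfy~(\ref{expray}).

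\step{IV}{Conclusion.}
Let $I=[-\lambda,\lambda]$. By Step~III, there is a constant $C$ such that the following holds for every small $\lambda$, if $k$ is a sufficiently large index of the corresponding subsequence.
\begin{itemize}
\item The sets $f_k(X)$ and $f_k(Y)$ are contained in the intervals $I_-$ and $I_+$ of length $2\lambda+C\lambda^2$ centered at $-a$ and $a$.
\item The beam of $(f_k,\gamma_k)$ is within distance $C\lambda$ of the axis. So it lies in $\mathcal O$, and $|g_k-\eta|=O(\lambda)$ on it.
\item The set $Z$ visited by the beam during $I$ is within distance $C\lambda^2$ of $[-\lambda,\lambda]\times\lambda B$.
\end{itemize}
We can then apply~(\ref{volume}) to $g_k$, and we get
\[
\big(1+O(\lambda)\big)\,\lambda^m|B|\geq\frac{|Z|}{|I|}\geq\big(1-O(\lambda)\big)\,\lambda^m\min\big\{|K_-|,\,|K_+|\big\}\,.
\]
For small $\lambda$ this contradicts~(\ref{neck}).
\end{proof}

\section{Stability of Penrose's theorem\label{secpen}}

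In this last section we prove Theorem~\ref{penrose}. The front is now the past light cone of a very distant event, along which areas can hardly decrease. We will confine a thin beam of this cone inside a tube which shrinks because $S$ is trapped.

\proofof{Theorem~\ref{penrose}}
If the claim is false, there are spacetimes $(M_k,g_k)$ as in the statement, all future null geodesically complete, with $g_k\to g$ uniformly on $W$. Causal relations for $g_k$ are taken in $M_k$, and those for $g$ in the interior of $W$. We pass to subsequences without further notice.

\step{I}{The distant events and their past cones.}
Consider the future null geodesics of $g_k$ which start in $W$ with a velocity of unit auxiliary norm. By~(C3) and compactness, each of them leaves $W$ at some affine parameter smaller than a constant $\Lambda_k$. By completeness, their points with parameter in $[0,k\Lambda_k]$ form a compact set, which contains $W$. By~(C3), we can choose $q_k\in\partial J^+(S)$ outside this set. Let $N_k=\partial J^-(q_k)$. This set is achronal, it does not meet $I^+(S)$, and it contains a point $p_k\in S$. Every other point of $N_k$ than $q_k$ is joined to $q_k$ by a null geodesic contained in $N_k$.\par

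Take such a geodesic, starting from $p\in N_k\cap W$, and let $A$ be the area element of the congruence through $q_k$. By~(C2) and Lemma~\ref{area}~(a), $A^{1/m}$ is concave and nonnegative between $p$ and $q_k$, and $q_k$ is reached at a parameter larger than $k\Lambda_k$. Hence, for every later point $p'$ reached before leaving $W$,
\begin{equation}\label{monotone}
A(p')\geq(1-1/k)^m\,A(p)\,.
\end{equation}

We can assume that $p_k$ converges to a point of $S$. By Lemma~\ref{limit}, the initial parts of the geodesics from $p_k$ to $q_k$ converge to a non-constant $g$-causal curve $c$ which does not enter $I^+(S)$. By~(C2), $c$ is a null geodesic orthogonal to $S$. We take the coordinates of Lemma~\ref{fermi} along $c$, and a small cylinder $V=\{|t|<3\rho,\,|x|<\rho\}\subseteq W$ where $|g_k-\eta|\leq 1/10$ for large $k$.\par

For $|x|<\rho$ and large $k$, we have $(-\frac 52\rho,x)\ll p_k\ll(\frac 52\rho,x)$. So the first of these points is in $I^-(q_k)$, and the last is not in $J^-(q_k)$. It follows that $N_k\cap V$ is the graph of a $2$-Lipschitz function $f_k$ on $\{|x|<\rho\}$, and we can assume that $f_k\to f$ uniformly. By Lemma~\ref{limit}, the graph of $f$ is $g$-achronal and does not meet $I^+(S)$. If $\rho$ is small, it contains the axis for $0\leq t<\rho$.

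\step{II}{A shrinking tube.}
This step only involves $g$. Up to decreasing $\rho$, the null geodesics orthogonal to $S$ and close to $c$ form the graph of a smooth function $\varphi$, with $\varphi(z,0)=z$. For small $a>0$ and for $\kappa\in[0,1]$, let $u$ be the solution of
\begin{align*}
g^{-1}(du,du)=0\,, && u(t,a,\xi)=t-\varphi(a,\xi)-\kappa|\xi|^2\,,
\end{align*}
with $du=dt-dz$ at $(a,a,0)$. The problem is non-characteristic, and the data are smooth in $(a,\kappa)$ up to $a=0$. So, decreasing $\rho$ again, $u$ is defined in $V$ for all small $a$ and all $\kappa$, and $\partial_tu>0$. Then $u$ is non-decreasing along the causal curves in $V$. It is constant along its characteristics, which are null geodesics and include the axis.\par

Since $S$ is trapped, we can fix $a<\rho/10$ such that the area element $A_S$ of the congruence orthogonal to $S$ is positive and strictly decreasing along the axis for $0\leq t\leq 2a$. For small $\delta\geq 0$ and $\xi$, consider the characteristic issuing from the event
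\[
p_\delta(\xi)=\big(\varphi(a,\xi)+\kappa|\xi|^2-\delta,\,a,\,\xi\big)\,,
\]
on which $u=-\delta$, and let $(z,\Psi_{\delta,z}(\xi))$ be its position when it reaches the level $z$. For $\kappa=\delta=0$ these characteristics are the geodesics orthogonal to $S$, so that $\det D\Psi_{0,z}(0)=A_S(z)/A_S(a)$. By continuity, we can fix $\kappa>0$, $r>0$ and $\vartheta<1$ such that
\[
0<\det D\Psi_{\delta,z}(\xi)\leq\vartheta\qquad\hbox{for } |\xi|<r\,,\quad \tfrac 32a\leq z\leq 2a\,,\quad\hbox{and all small }\delta\,.
\]
For such $z$ and $\delta$, the image of $\{|\xi|<r\}$ under $\Psi_{\delta,z}$ contains a fixed neighborhood of $0$. Near $(a,a,0)$ the graph of $\varphi$ is contained in $J^+(S)$, while the graph of $f$ avoids $I^+(S)$. So we can also assume that $f(a,\xi)\leq\varphi(a,\xi)$ for $|\xi|<r$. For small $\delta>0$ we define the open sets
\begin{gather*}
D=\big\{|\xi|<r:\,f(a,\xi)>\varphi(a,\xi)+\kappa|\xi|^2-\delta\big\}\,,\\
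\Omega=\big\{(z,\Psi_{\delta,z}(\xi)):\,\tfrac 32a<z<2a,\ \xi\in D\big\}\,.
\end{gather*}
Then $0\in D\subseteq\{|\xi|^2<\delta/\kappa\}$, and
\begin{equation}\label{tube}
|\Omega|\leq\vartheta\,\frac a2\,|D|\,.
\end{equation}

\step{III}{A beam inside the tube.}
Fix $0<\beta<1/10$, and let $I=[\frac 32a+\beta a,\,2a-\beta a]$. Choose a compact set $K\subseteq D$ with $|K|\geq(1-\beta)|D|$, and then $0<\ell<\delta$ so small that
\[
u(f(x),x)>-\delta\qquad\hbox{for every } x\in X:=[a,a+\ell]\times K\,.
\]
We call \emph{generator of $f$} a light ray of $g$ which starts from an event $(f(x),x)$ with $x\in X$, and lies on $f$ up to time $2a$. Generators of $f_k$ are defined in the same way, using $g_k$.\par

As $\delta\to 0$, the generators of $f$ converge to the axis in $C^1$, uniformly. Indeed, any limit is a light ray which starts from $(a,a,0)$ and lies on $f$. Together with the part $0\leq t\leq a$ of the axis it forms an achronal causal curve, so by~(C2) it is the axis. We can then fix $\delta$ so small that every generator $\sigma(t)=(z(t),\xi(t))$ of $f$ satisfies
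\begin{align}\label{near}
|\dot z(t)-1|<\beta\,, && |z(t)-t|<\beta a\,, && |g-\eta|<\beta\quad\hbox{at }(t,\sigma(t))\,,
\end{align}
and that for each $t\in I$ one has $\xi(t)=\Psi_{\delta,z(t)}(\xi')$ for some $|\xi'|<r$. We can also assume that $f<\frac 32a$ on $X$.\par

We claim that $\sigma(t)\in\Omega$ for $t\in I$. The characteristic issuing from $p_\delta(\xi')$ passes through an event $(t',\sigma(t))$, where $u=-\delta$. Since $u$ is non-decreasing along $\sigma$, we have $u(t,\sigma(t))>-\delta$, and so $t'<t$. Therefore $p_\delta(\xi')\ll(t,\sigma(t))$, and the last event is on the graph of $f$. By achronality, $p_\delta(\xi')$ lies strictly below this graph. This means that $\xi'\in D$, and the claim follows.\par

By Lemma~\ref{limit} and~(C2), every sequence of generators of $f_k$, with $k\to\infty$, has a subsequence converging uniformly to a generator of $f$. Hence, for large $k$, every generator $\sigma$ of $f_k$ has the following properties:
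\begin{itemize}
\item[(a)] $\sigma(I)\subseteq\Omega$, and $|g_k-\eta|\leq\beta$ along $\sigma$;
\item[(b)] any two times at which $\sigma$ is in $X$ differ by at most $(1+2\beta)\ell$.
\end{itemize}
For~(b), notice that by~(\ref{near}) the generators of $f$ satisfy the same bound with the smaller constant $\ell/(1-\beta)$.

\step{IV}{The count of the volumes.}
Fix a large $k$. Let $\Sigma$ be the set of the past null vectors $\omega$ at $q_k$ such that $\exp_{q_k}\omega\in V\cap\{t=2a\}$. It is a smooth $m$-dimensional manifold, transversal to the lines of the null cone, and we endow it with any Riemannian metric. For $\omega\in\Sigma$, let $(t,\Phi(t,\omega))$ be the arc of the corresponding geodesic in $V$ which contains $\exp_{q_k}\omega$. Define
\begin{align*}
G_\omega=\big\{t:\,\Phi(t,\omega)\in X,\ f_k(\Phi(t,\omega))=t\big\}\,, && E=\{\omega\in\Sigma:\,G_\omega\neq\emptyset\}\,.
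\end{align*}
From any time in $G_\omega$ onwards the geodesic stays in $N_k$, so it is a generator of $f_k$. Conversely, for every $x\in X$ there is a geodesic in $N_k$ from $(f_k(x),x)$ to $q_k$, and by the bound on the speed it stays in $V$ up to time $2a$. Hence $X=\{\Phi(t,\omega):\,\omega\in E,\ t\in G_\omega\}$.\par

The map $\Phi$ is injective on $I\times E$. Indeed, $t=f_k(\Phi(t,\omega))$, and two generators which meet at an interior time have the same velocity by~(C2). They are then part of the same geodesic, which passes through $q_k$ only once.\par

Set $\alpha(\omega)=\min_{t\in I}A(t,\omega)$. By~(\ref{monotone}), $A(t,\omega)\leq(1-1/k)^{-m}\alpha(\omega)$ for $t\in G_\omega$. The area formula, Lemma~\ref{area}~(b) and the properties~(a) and~(b) give
\begin{gather*}
(1-\beta)\,\ell\,|D|\leq|X|\leq(1+C\beta)(1+2\beta)\,\ell\,(1-1/k)^{-m}\int_E\alpha\,,\\
(1-4\beta)\,\frac a2\int_E\alpha=|I|\int_E\alpha\leq(1+C\beta)\,|\Omega|\,,
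\end{gather*}
with $C=C(d)$. We combine these estimates with~(\ref{tube}), divide by $|D|>0$, and let $k\to\infty$. We obtain
\[
(1-\beta)(1-4\beta)\leq(1+C\beta)^2(1+2\beta)\,\vartheta\,.
\]
Since $\vartheta<1$ was fixed before $\beta$, this is false for small $\beta$, and the proof is concluded.
\end{proof}

\end{document}
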